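# The Complexity of Race-Blind Fairness in Sequential Decision Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal policy for a Markov decision process (MDP) under demographic parity can be found by linear programming, but that policy reads the sensitive attribute. We ask what happens when it must be race-blind. First, we show that deciding whether some stationary race-blind policy is both fair and profitable is complete for the existential theory of the reals. This holds with two actions, two groups with identical dynamics and rewards, and one parity constraint, for every discount factor $\gamma\in(0,1)$ and every nontrivial tolerance. Second, we show that unless P = NP, the best additive error achievable in polynomial time is of order $\gamma$, which is attained by ignoring the dynamics. Finally, both obstacles disappear if the policy may remember each individual's initial features.

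## 1 Introduction

Lenders face two kinds of fairness requirement. Outcomes should be comparable across groups, and the rule applied to an applicant should not depend on the applicant's group. For a single decision, imposing both is computationally easy, since the best rule for a known finite population solves a linear program (LP). However, loans are offered repeatedly, and each decision changes the applicant's financial state.

Wen, Bastani, and Topcu (2021) model this feedback as an MDP. They define demographic parity over time and compute an optimal fair policy with an LP. Their policy may treat two applicants with the same features differently. They also consider a *race-blind* policy, but only as a baseline with no parity constraint, and that policy is also easy to compute. Can we efficiently find the best policy that meets both requirements?

This paper shows that the combined problem is as hard as solving arbitrary systems of polynomial inequalities over the reals; that is, it is $\exists\mathbb R$-complete. This holds even though the policy observes everything that affects transitions and rewards, and the groups differ only in where they start. The main difficulty is that nothing forces two states to act alike, and we have only one constraint. We show how that constraint can tie together many copies of many variables, and then evaluate an arbitrary quartic form on them.

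The construction has two further consequences. Every fair and profitable policy may need exponentially many bits, and the separability assumption of Wen et al. cannot be dropped. We also determine the approximability of the problem up to a constant factor, and observe that a small amount of memory restores an LP.

**Related work.** Parity without access to the sensitive attribute is well studied in supervised learning (Zafar et al., 2017; Menon and Williamson, 2018; Lipton et al., 2018). For MDPs, Chi et al. (2022) and Deng et al. (2023) study return parity and stepwise parity. Both formulate their problems with a policy for each group, and neither classifies the complexity of a shared policy.

Ordinary constrained MDPs are solvable by LP (Altman, 1999). Optimizing over stationary policies is known to become NP-hard with several discount factors (Feinberg, 2000) or with two different transition kernels (Raskin and Sankur, 2014). The closest results are the following two.

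- Gerlach et al. (2025) compare reachability probabilities from different initial states of one MDP. They give NP-completeness results for deterministic stationary policies, and algorithms for policies that remember the initial state.
- Gan and Mandal (2026) impose a constraint at every state. They prove that stationary policies are NP-hard to approximate, while history-dependent policies are tractable.

In contrast, we allow randomization, use one kernel, one discount factor, and one constraint, and obtain an exact classification.

$\exists\mathbb R$-completeness is known for parametric MDPs, where a parameter can be shared by many transitions (Junges et al., 2021), and for comparisons of whole distributions over traces (Kiefer and Tang, 2020). Neither mechanism is available here. Our reduction starts from the hardness of polynomial nonnegativity (Schaefer and Štefankovič, 2024; Bläser et al., 2025).

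## 2 Race-Blind Fairness for MDPs

**Preliminaries.** We use the *separable* MDPs of Wen et al. A state is a pair $(z,s)\in Z\times\tilde S$, where $Z=\{\text{maj},\text{min}\}$ and $\tilde S$ is a finite set of features. An individual belongs to group $z$ with probability $p_z>0$ and starts with features $s_0\sim D_z$. We write $D=\sum_zp_zD_z$. The group never changes, and the features follow transitions $P_{s,a,s'}$ that do not depend on it.

Taking action $a\in A$ gives the decision-maker a reward $R_{s,a}\in[-1,1]$ and the individual a reward $\rho_{s,a}\in[0,1]$. The discount factor is $\gamma\in(0,1)$. All data are rational and written in binary.

**Fairness.** A *race-blind policy* takes action $a$ with probability $\pi_{s,a}$ whenever the current features are $s$. Let

$$V_R^{(\pi)}(s)=(1-\gamma)\,\mathbb E\Big[\sum_{t\ge0}\gamma^tR_{s_t,a_t}\;\Big|\;s_0=s\Big],$$

and define $V_\rho^{(\pi)}$ likewise. The decision-maker's reward and the parity gap are

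$$R^{(\pi)}=D^\top V_R^{(\pi)},\qquad \Delta^{(\pi)}=(D_{\text{maj}}-D_{\text{min}})^\top V_\rho^{(\pi)}.$$

Given a tolerance $\epsilon$, we call $\pi$ *fair* if $|\Delta^{(\pi)}|\le\epsilon$, and *profitable* if $R^{(\pi)}>0$. We study the problem

$$\max_{\pi\text{ race-blind}}R^{(\pi)}\quad\text{subject to}\quad|\Delta^{(\pi)}|\le\epsilon.\tag{1}$$

**Example.** In a *lending MDP*, the actions are to deny ($a=0$) or offer ($a=1$) a loan, and $\rho_{s,a}=a$. Fairness then says that the two groups receive loans at nearly equal discounted rates. Every policy that ignores the state is fair, so (1) is feasible, and its maximum is attained by compactness.

**Complexity classes.** The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding whether a system of integer polynomial equations and inequalities has a real solution. Their complements form $\forall\mathbb R$. We have $\mathrm{NP}\subseteq\exists\mathbb R\subseteq\mathrm{PSPACE}$; see Schaefer et al. (2024).

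## 3 Hardness of Exact Planning

Our main result classifies (1).

**Theorem 3.1.** *Fix any rational $\gamma\in(0,1)$ and $\epsilon\in[0,1)$. Deciding whether a fair and profitable race-blind policy exists is $\exists\mathbb R$-complete. Deciding whether a given fair race-blind policy is optimal for (1) is $\forall\mathbb R$-complete. Both statements hold for lending MDPs with $p_{\rm maj}=p_{\rm min}=1/2$.*

LPs have optimal solutions of polynomial bit length. This fails for (1), without any complexity assumption.

**Theorem 3.2.** *Fix $\gamma$ and $\epsilon$ as above. For all large $\ell$, there is a lending MDP of description length $\mathrm{poly}(\ell)$, with at least $\ell$ features, that has a fair and profitable race-blind policy. At all but two features, every such policy offers a loan with probability strictly between $0$ and $2^{-2^\ell}$.*

Appendix C contains the proof of Theorem 3.2. We derive Theorem 3.1 from two lemmas.

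**From matrices to MDPs.** The first lemma lets us work with two rational functions in place of an MDP.

**Definition 3.3.** A pair $B\in\mathbb Q^{N\times N}$, $d\in\mathbb Q^N$ is *admissible* if $B\mathbf 1=0$, $d^\top\mathbf 1=0$, $\|d\|_\infty\le1$, and $\sum_l\max(|B_{kl}|,|B_{lk}|)\le\gamma/6$ for every $k$. For $x\in[0,1]^N$ and $X=\operatorname{diag}(x)$, let

$$W=(I-XB)^{-1}X,\qquad f(x)=\mathbf 1^\top Wd,\qquad g(x)=d^\top W\mathbf 1.$$

We write $g_+=\max(g,0)$.

**Lemma 3.4.** *From an admissible pair, we can build in polynomial time a lending MDP with equally likely groups and features $[N]\cup\{\oplus,\ominus\}$ that has the following properties, where $\nu=(1-\gamma)(1-\epsilon)/(4N)$.*

*(a) If $x\in[0,1]^N$ and $g(x)=0$, then some fair race-blind policy has reward $\nu f(x)$.*

*(b) Let $\pi$ be race-blind with $\Delta^{(\pi)}\le\epsilon+\delta$, where $\delta\ge0$, and let $x=(\pi_{k,1})_{k\in[N]}$. Then $R^{(\pi)}\le\nu\,(f(x)-2g_+(x))+\delta/2$.*

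Appendix A contains the proof.

**From quartic forms to matrices.** The second lemma is the core of the reduction.

**Lemma 3.5.** *Given a homogeneous quartic $\Phi\in\mathbb Q[y_1,\dots,y_n]$, we can compute in polynomial time an admissible pair such that:*

*(a) If $\Phi(y)>0$ for some $y\ge0$, then $g(x)=0$ and $f(x)>0$ for some $x\in[0,1]^N$.*

*(b) If $f(x)>2g_+(x)$ for some $x\in[0,1]^N$, then $\Phi(y)>0$ for some $y\ge0$.*

Appendix B contains the proof, whose idea is as follows. We represent each $y_i$ by a block of states and penalize disagreement within blocks. The quadratic part of $f-g$ contains no squares, so it cannot be such a penalty by itself. It can be one on a hyperplane: for example, $2\sum_{k<l}x_kx_l=-\sum_kx_k^2$ when $\sum_kx_k=0$. This is the classical phenomenon of conditional negative definiteness (Schoenberg, 1938), and parity supplies the hyperplane.

The penalty connects all the states, which creates unwanted terms of higher degree. However, it depends only on the skew-symmetric part of $B$. We use the symmetric part to cancel the cubic term, turn the quartic term into $\Phi$, and make the quintic term negative enough to dominate the rest.

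*Proof of Theorem 3.1.* The vectors $V_R^{(\pi)}$ and $V_\rho^{(\pi)}$ are the unique solutions of their Bellman equations, which are polynomial in the policy and the values. Hence the existence of a fair policy whose reward exceeds a given rational is in $\exists\mathbb R$. This gives both upper bounds.

For hardness, we use the fact that deciding whether a rational quartic form $b$ is nonnegative at every real point is $\forall\mathbb R$-complete, even for biquadratic forms (Bläser et al., 2025, Theorem 2.3). Let $\Phi(y',y'')=-b(y'-y'')$. Then $b$ takes a negative value if and only if $\Phi$ takes a positive value on the nonnegative orthant. By Lemmas 3.5 and 3.4, with $\delta=0$, this happens if and only if the resulting MDP has a fair and profitable race-blind policy.

In that MDP, the policy that offers loans only at $\oplus$ is fair and has reward $0$. It is therefore optimal if and only if $b$ is nonnegative. ∎

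**Non-separable MDPs.** Wen et al. also define fair planning when $z$ can change. There, a stationary policy sees the whole current state, and groups are determined by the initial value of $z$. Their LP does not cover this case, and they use a heuristic for it.

**Corollary 3.6.** *Fix rationals $0\le\epsilon<\gamma<1$. For non-separable MDPs, deciding whether a fair and profitable stationary policy exists is $\exists\mathbb R$-complete, even though the policy may read $z$.*

*Proof.* Membership follows as above. For hardness, take an instance of Theorem 3.1 with tolerance $\epsilon/\gamma$. Start group $z$ in a new state $(z,*)$ with $R=\rho=0$, from which both actions lead to $(\text{maj},s)$ with $s\sim D_z$. From then on, every stationary policy acts as a race-blind policy of the original instance. Its reward and gap are multiplied by $\gamma$. ∎

## 4 Hardness of Approximate Planning

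The profits in Theorem 3.1 can be very small, so we next allow errors in both reward and fairness. For a lending MDP with optimal value $R^*$ in (1), call a race-blind policy a *$\delta$-solution* if

$$R^{(\pi)}\ge R^*-\delta\qquad\text{and}\qquad|\Delta^{(\pi)}|\le\epsilon+\delta.$$

**Theorem 4.1.** *There is an absolute constant $c>0$ such that the following hold for lending MDPs, for any fixed rational $\gamma\in(0,1)$ and $\epsilon\in[0,1)$.*

*(a) A $4\gamma$-solution can be computed in polynomial time without reading the transitions.*

*(b) Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm computes a $c(1-\epsilon)\gamma$-solution.*

Appendix D contains the proof. Thus, for $\epsilon$ bounded away from $1$, knowledge of the dynamics improves the worst-case guarantee of an efficient race-blind planner by at most a constant factor.

## 5 Algorithm for Policies with Memory

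Now let the policy depend on the history of features and actions, though still not on $z$. The following result is a simple use of conditioning on the initial state, as in Gerlach et al. (2025). We include it to show where the hardness comes from.

**Theorem 5.1.** *Problem (1) over history-dependent race-blind policies is solvable in polynomial time. If it is feasible, some optimal policy depends only on $(s_0,s_t)$.*

*Proof.* Given $s_0=u$, the trajectory has the same law in both groups. Its normalized discounted state-action distribution $\lambda^u\ge0$ satisfies

$$\sum_a\lambda^u_{s',a}=(1-\gamma)\,\mathbb I[s'=u]+\gamma\sum_{s,a}\lambda^u_{s,a}P_{s,a,s'}\qquad(\forall s'\in\tilde S).$$

Conversely, every nonnegative solution is realized from $u$ by the stationary policy with action probabilities proportional to $\lambda^u_{s,a}$ (Altman, 1999, Chapter 3). The reward is $\sum_uD(u)\langle R,\lambda^u\rangle$, and the gap is $\sum_u(D_{\rm maj}(u)-D_{\rm min}(u))\langle\rho,\lambda^u\rangle$. So the problem is an LP in $|\tilde S|^2|A|$ variables. ∎

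Hence any two of parity, race-blindness, and stationarity can be imposed in polynomial time. Note that the policy in Theorem 5.1 benefits from remembering $s_0$ only because $s_0$ is evidence about $z$. Whether such a proxy is acceptable depends on the application.

## 6 Conclusion

We have shown that requiring a fair stationary policy to ignore the sensitive attribute turns an LP into an $\exists\mathbb R$-complete problem, and we have determined how well that problem can be approximated. Two questions remain open. Our exact result concerns strict reward thresholds, and we do not know whether the version with a non-strict threshold is also $\exists\mathbb R$-hard. It would also be useful to identify structure, such as monotone dynamics on a credit score, under which (1) is tractable.

## A Proof of Lemma 3.4

We first define the MDP and then compute its reward and gap. Inequalities and absolute values of matrices are entrywise.

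**Step 1.** Take the matrix with entries $(6/\gamma)\max(|B_{kl}|,|B_{lk}|)$, and increase its diagonal to obtain a symmetric stochastic matrix $Q$. On $[N]$, let the transition matrices of the two actions be

$$P_0=(2I-Q)^{-1}=\sum_{j\ge0}2^{-j-1}Q^j,\qquad P_1=P_0+\gamma^{-1}BY,\qquad\text{where }Y=I-\gamma P_0.$$

The matrix $P_0$ is symmetric and stochastic, with $Q\le4P_0$ and $QP_0\le2P_0$. Thus

$$|\gamma^{-1}BY|\le(Q+QP_0)/6\le P_0.$$

Also $BY\mathbf 1=(1-\gamma)B\mathbf 1=0$, so $P_1$ is stochastic. The features $\oplus$ and $\ominus$ are absorbing.

The majority starts at $\oplus$ with probability $\epsilon$, and otherwise according to $(\mathbf 1+Yd/2)/N$. The minority starts at $\ominus$ with probability $\epsilon$, and otherwise according to $(\mathbf 1-Yd/2)/N$. These are distributions because $\|Yd\|_\infty\le2$ and $\mathbf 1^\top Yd=0$.

The rewards are $R_{k,1}=(1-\gamma)d_k/4$ for $k\in[N]$ and $R_{\oplus,0}=R_{\ominus,1}=-1$. All other entries of $R$ are zero.

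**Step 2.** Let $x_k=\pi_{k,1}$ and $\xi=\pi_{\oplus,0}+\pi_{\ominus,1}\ge0$. On $[N]$, we have $I-\gamma P^{(\pi)}=(I-XB)Y$, so

$$V_\rho^{(\pi)}=(1-\gamma)Y^{-1}W\mathbf 1,\qquad V_R^{(\pi)}=\tfrac14(1-\gamma)^2\,Y^{-1}Wd.$$

Since $Y$ is symmetric and $(1-\gamma)\mathbf 1^\top Y^{-1}=\mathbf 1^\top$, we obtain

$$R^{(\pi)}=\nu f(x)-\epsilon\xi/2,\qquad\Delta^{(\pi)}=\epsilon-\epsilon\xi+4\nu g(x).$$

Taking $\xi=0$ gives (a). Under the hypothesis of (b), we have $\epsilon\xi\ge4\nu g_+(x)-\delta$, which gives the claimed bound. ∎

## B Proof of Lemma 3.5

The argument has five steps. Step 1 expands $f-g$ in convenient coordinates. Steps 2 and 3 choose the skew-symmetric and symmetric parts of the matrix. Steps 4 and 5 prove (b) and (a).

We write $|\cdot|$ for the Euclidean norm and $\circ$ for the entrywise product. Matrix products are evaluated before $\circ$.

Let $q=2(n+3)^3$ and $N=nq$. Split $[N]$ into $n$ blocks of size $q$, with indicator vectors $E_1,\dots,E_n$, and write $Ey=\sum_iy_iE_i$. On block $i$, let the entries of $d$ be $\pm j/N$ for the integers $(i-1)q/2<j\le iq/2$. Then the entries of $d$ are distinct and nonzero, $\|d\|_\infty\le1$, and $d^\top E_i=0$ for every $i$. Let $T=\operatorname{diag}(d)$.

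**Step 1.** Let $\Omega$ be skew-symmetric and $\Psi$ symmetric; both are chosen below. Define

$$B'=\Psi+\Omega-\operatorname{diag}\big((\Psi+\Omega)\mathbf 1\big),\qquad G=\Omega T-T\Omega,\qquad H=\Psi T-T\Psi.$$

Then $B'\mathbf 1=0$, $G$ is symmetric, and $H$ is skew-symmetric.

Let $\Gamma\ge N$ be the least integer bounding the absolute values of all entries of $\Omega$, $\Psi$, and $B'$. Throughout this appendix, $O(\cdot)$ hides a factor of at most $\Gamma^C$ for an absolute constant $C$. Set $\eta=\gamma\Gamma^{-C_0}$, where the absolute constant $C_0$ is large enough for the finitely many estimates below.

The output is the admissible pair $(\eta B',d)$. Its functions are $\eta^{-1}f(\eta x)$ and $\eta^{-1}g(\eta x)$, where $f,g$ are formed from $(B',d)$. It therefore suffices to prove (a) and (b) for $(B',d)$ on $[0,\eta]^N$, and we work there from now on.

Let $\alpha=W^\top\mathbf 1$ and $\beta=W\mathbf 1$, so that $f=d^\top\alpha$ and $g=d^\top\beta$. Since $W^\top=(I-XB'^\top)^{-1}X$, we have

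$$\alpha=x\circ(\mathbf 1+B'^\top\alpha),\qquad\beta=x\circ(\mathbf 1+B'\beta).\tag{2}$$

Hence $\alpha\circ(\mathbf 1+B'\beta)=\beta\circ(\mathbf 1+B'^\top\alpha)$. The diagonal correction in $B'$ cancels from this identity, leaving

$$\beta-\alpha=\alpha\circ(\Psi+\Omega)\beta-\beta\circ(\Psi-\Omega)\alpha.\tag{3}$$

Taking the inner product with $-d$ gives $f-g=\alpha^\top(G+H)\beta$.

Now put $m=(\alpha+\beta)/2$ and $e=(\beta-\alpha)/2$. Then

$$f+g=2d^\top m,\qquad f-g=m^\top Gm+2m^\top He-e^\top Ge,\tag{4}$$

and (3) becomes

$$e=m\circ(\Omega m+\Psi e)-e\circ(\Psi m+\Omega e).\tag{5}$$

By (2) and the choice of $\eta$, we have $x/2\le m\le2x$ entrywise and $e=O(|m|^2)$. Substituting this bound into (5) three times gives $e=e_2+e_3+e_4+O(|m|^5)$, where

$$\begin{aligned}
e_2&=m\circ\Omega m,\\
e_3&=m\circ\Psi e_2-e_2\circ\Psi m,\\
e_4&=m\circ\Psi e_3-e_3\circ\Psi m-e_2\circ\Omega e_2.
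\end{aligned}$$

Therefore

$$f-g=m^\top Gm+L_3(m)+L_4(m)+L_5(m)+O(|m|^6),\tag{6}$$

where each $L_j$ is a form of degree $j$:

$$L_3=2m^\top He_2,\qquad L_4=2m^\top He_3-e_2^\top Ge_2,\qquad L_5=2m^\top He_4-2e_2^\top Ge_3.$$

**Step 2.** Let $\Pi$ be the orthogonal projection onto the span of the $E_i$, and let $u_k=(1-1/q)/(2d_k)$. We construct $\Omega$ with two properties.

(i) For every $m\in\mathbb R^N$, with $w=m-\Pi m$,

$$m^\top Gm\le2(u^\top m)(d^\top m)-|w|^2/2,$$

and $m^\top Gm=0$ when $w=0$.

(ii) With $h_{ij}=E_i\circ\Omega E_j$, the $2n+2n^2$ vectors $E_i,\ TE_i,\ h_{ij},\ Th_{ij}$ ($i,j\in[n]$) are linearly independent.

The symmetric matrix $G_0=\Pi-I+ud^\top+du^\top$ has zero diagonal. So $G_0=\Omega_0T-T\Omega_0$ for the skew-symmetric matrix with off-diagonal entries $(\Omega_0)_{kl}=(G_0)_{kl}/(d_l-d_k)$. Moreover,

$$m^\top G_0m=2(u^\top m)(d^\top m)-|w|^2.$$

We perturb $\Omega_0$ to obtain (ii). In each block, choose $n$ disjoint sets of four indices, leaving at least two indices unused. On the $j$-th set of block $i$, choose a nonzero rational vector $a_{ij}$ orthogonal to $\mathbf 1$, $d$, and $d\circ d$.

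The vectors $E_i,TE_i,a_{ij},Ta_{ij}$ are independent. Indeed, in any linear relation, the unused indices force the coefficients of $E_i$ and $TE_i$ to vanish. The other coefficients then vanish because the $a_{ij}$ have disjoint supports, each containing at least two indices with distinct $d_k$.

Define a linear map $F_1$ by

$$F_1E_j=\sum_ia_{ij},\qquad F_1TE_j=T\sum_ia_{ij},$$

and let it vanish on the orthogonal complement of $U_0=\operatorname{span}\{E_j,TE_j\}$. Its range is orthogonal to $U_0$. Hence the skew-symmetric matrix $\Omega_1=F_1-F_1^\top$ agrees with $F_1$ on $U_0$. The symmetric matrix $G_1=\Omega_1T-T\Omega_1$ thus satisfies $G_1E_j=0$, so $m^\top G_1m=w^\top G_1w$.

It follows that $\Omega=\Omega_0+\theta\Omega_1$ satisfies (i) whenever

$$0<\theta\le\theta_0:=\Big(2+2\sum_{k,l}|(G_1)_{kl}|\Big)^{-1}.$$

The Gram determinant of the vectors in (ii) is a polynomial in $\theta$ of degree at most $4n^2$. Its coefficient of $\theta^{4n^2}$ is the Gram determinant of $E_i,TE_i,a_{ij},Ta_{ij}$, which is nonzero. So one of the values $\theta=\theta_0/j$, $1\le j\le4n^2+1$, also gives (ii). We fix this $\Omega$.

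**Step 3.** We construct $\Psi$ so that, for all $y\ge0$ and with $\sigma=\sum_iy_i$,

$$\nabla L_3(Ey)=0,\qquad L_4(Ey)=\Phi(y),\qquad L_5(Ey)\le-2\sigma^5.\tag{7}$$

The gradient is taken in all of $\mathbb R^N$. By homogeneity, the first condition also gives $L_3(Ey)=0$.

Let $U$ be the span of the vectors in (ii). Consider the vectors $v$ for which

$$v,\quad Tv,\quad\Omega v,\quad v\circ\Omega E_1,\ \dots,\ v\circ\Omega E_n\quad\text{all lie in }U^\perp.\tag{8}$$

These are $2n(n+1)(n+3)\le q-(n+1)$ homogeneous linear conditions. So each block $i$ supports nonzero, pairwise orthogonal rational vectors $v_{i0},v_{i1},\dots,v_{in}$ satisfying (8). Write $\hat v_{ij}=v_{ij}/|v_{ij}|^2$.

For the rest of this step, let $m=Ey$, and let sums over $i$ and $j$ range over $[n]$. Then $e_2=\sum_{i,j}y_iy_jh_{ij}$, and $m\circ v=y_iv$ for any $v$ supported on block $i$. The quartic $e_2^\top Ge_2$ does not depend on $\Psi$. By factoring each monomial, we can choose quadratic forms $\phi_{ij}(y)$ with

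$$-2\sum_{i,j}y_iy_j\phi_{ij}(y)=\Phi(y)+e_2^\top Ge_2.\tag{9}$$

Define the vector-valued forms

$$t=\sum_{i,j}y_jv_{ij},\qquad\zeta=\sum_{i,j}\phi_{ij}(y)\hat v_{ij}+\sigma^2\sum_iv_{i0},\qquad r=t\circ\Omega m-\Omega(m\circ t).$$

Here $t$ is linear in $y$, while $\zeta$ and $r$ are quadratic. Note that $m\circ t=\sum_{i,j}y_iy_jv_{ij}$. By (8), all coefficient vectors of $t$, $\zeta$, $T\zeta$, and $r$ lie in $U^\perp$.

By (ii), we may prescribe a linear map freely on $E_j,TE_j,h_{ij},Th_{ij}$. Matching coefficients gives a rational map $F:U\to U^\perp$ such that, identically in $y$,

$$Fm=0,\qquad FTm=t,\qquad Fe_2=\zeta,\qquad FTe_2=T\zeta+r.$$

Extend $F$ by zero on $U^\perp$. Let $\chi_0=\sum_i\hat v_{i0}$ and $\chi_1=\sum_{i,j}\hat v_{ij}$, both of which lie in $U^\perp$. For a number $K$ chosen below, set

$$\Psi=F+F^\top+K(\chi_0\chi_1^\top+\chi_1\chi_0^\top).$$

This matrix is symmetric and agrees with $F$ on $U$. Consequently,

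$$\Psi m=0,\qquad Hm=t,\qquad m^\top H=-t^\top,\qquad He_2=r,\qquad e_3=m\circ\zeta.$$

We now check the three conditions in (7).

*Degree three.* The derivative of $L_3$ at $m$ in a direction $w$ is

$$2w^\top He_2+2m^\top H(w\circ\Omega m+m\circ\Omega w)=2w^\top\big(r-t\circ\Omega m+\Omega(m\circ t)\big)=0.$$

*Degree four.* By orthogonality of the $v_{ij}$ and by (9),

$$L_4=-2(m\circ t)^\top\zeta-e_2^\top Ge_2=-2\sum_{i,j}y_iy_j\phi_{ij}(y)-e_2^\top Ge_2=\Phi(y).$$

*Degree five.* We have

$$L_5=-2(m\circ t)^\top\Psi(m\circ\zeta)+2t^\top(e_2\circ\Omega e_2)-2e_2^\top G(m\circ\zeta).$$

Only the explicit factor $\Psi$ depends on $K$. Orthogonality gives

$$\chi_0^\top(m\circ t)=0,\qquad\chi_1^\top(m\circ t)=\sigma^2,\qquad\chi_0^\top(m\circ\zeta)=\sigma^3.$$

Thus $L_5(Ey)=J(y)-2K\sigma^5$ for a quintic form $J$ that does not depend on $K$. Let $K$ be one plus the sum of the absolute values of the coefficients of $J$. Then $J(y)\le(K-1)\sigma^5$ for $y\ge0$, which proves (7).

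The construction uses a constant number of rounds of rational linear algebra and of arithmetic on forms of degree at most five. It therefore runs in polynomial time, and $\Gamma$ and $\eta$ have polynomial bit length.

**Step 4.** Let $x\in[0,\eta]^N$, and decompose its vector $m$ as $m=Ey+w$, where $w=m-\Pi m$. Each $y_i$ is an average of entries of $m$, so $y\ge0$. Taylor expansion around $Ey$, together with (7), gives

$$\begin{aligned}
L_3(m)&=O(|m||w|^2),\\
L_4(m)&=\Phi(y)+O(|m|^3|w|),\\
L_5(m)&\le-2\sigma^5+O(|m|^4|w|).
\end{aligned}$$

By the arithmetic-geometric mean inequality, the last two error terms total at most $|w|^2/8+O(|m|^6)$. Also,

$$|m|^6=O(\sigma^6+|w|^6)=O(\eta)\,(\sigma^5+|w|^2).$$

So, by the choice of $\eta$, all the errors here and in (6) total at most $\sigma^5+|w|^2/4$. Using (i) and (4), we obtain

$$f-g\le(u^\top m)(f+g)+\Phi(y)-\sigma^5-|w|^2/4.$$

Since $\|u\|_\infty\le N$, the choice of $\eta$ also ensures $|u^\top m|\le1/3$.

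Suppose that $f>2g_+$. Checking the two signs of $g$ shows that $f-g>|f+g|/3$. Hence

$$\Phi(y)>\sigma^5+|w|^2/4\ge0,\tag{10}$$

which proves (b).

**Step 5.** Suppose that $\Phi(y)>0$ for some $y\ge0$. By continuity, we may assume that every $y_i$ is positive. The map $x\mapsto m$ is analytic near $0$, and its derivative at $0$ is the identity. So for small $\lambda>0$ there is a point

$$x=\lambda Ey+o(\lambda)\in(0,\eta/2)^N$$

with $m=\lambda Ey$. At this point, (4), (6), (i), and (7) give

$$f+g=0,\qquad f-g=\lambda^4\Phi(y)+o(\lambda^4)>0.$$

Thus $f>0>g$, and $g\to0$ as $\lambda\to0$.

Pick $k$ with $d_k>0$. The derivatives $\partial_kf$ and $\partial_kg$ both equal $d_k$ at the origin, so both exceed $d_k/2$ in a neighborhood of it. For small $\lambda$, increasing $x_k$ by at most $2|g|/d_k$ therefore makes $g=0$, keeps $f>0$, and stays in $[0,\eta]^N$. This proves (a). ∎

## C Proof of Theorem 3.2

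We first exhibit a quartic whose positive values are tiny, using a variant of the squaring chain of Schaefer and Štefankovič (2024, Lemma 2.7). We then apply (10).

**Step 1.** Let

$$\Phi(y_0,\dots,y_\ell)=y_\ell^2(y_0^2-y_\ell^2)-\sum_{i=1}^{\ell}(4y_0y_i-y_{i-1}^2)^2.$$

It is positive at $y_0=1$, $y_i=y_{i-1}^2/4$.

Now take any $y\ge0$ with $\Phi(y)>0$. Then $0<y_\ell<y_0$. After rescaling so that $y_0=1$, we have $y_i<(y_{i-1}^2+y_\ell)/4$ for all $i\in[\ell]$.

If $y_{i-1}^2\le y_\ell$ for some $i$, then $y_i<y_\ell/2$, and hence $y_i^2\le y_\ell$. Iterating gives $y_\ell<y_\ell/2$, which is impossible. So $y_i<y_{i-1}^2/2$ for every $i$. The sequence is therefore decreasing, and $y_\ell<2^{1-2^\ell}$.

Undoing the rescaling and writing $\mu=4^{1-2^\ell}$, we get

$$\min_iy_i=y_\ell>0,\qquad\Phi(y)\le y_0^2y_\ell^2\le\mu\sigma^4.\tag{11}$$

**Step 2.** Apply Lemmas 3.5 and 3.4 to $\Phi$. The resulting MDP has a fair and profitable race-blind policy. Let $\pi$ be any such policy, and put $x_k=\eta\pi_{k,1}$. By Lemma 3.4(b), inequality (10) holds at $x$.

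Together with (11), this gives $\sigma<\mu$ and $|w|<2y_0y_\ell<y_\ell$. Hence every entry of $m=Ey+w$ lies in $(0,2\mu)$. Since $x/2\le m\le2x$, we conclude that

$$0<\pi_{k,1}<4\mu/\eta\qquad(\forall k\in[N]).$$

Finally, $1/\eta\le2^{\mathrm{poly}(\ell)}$, so $4\mu/\eta<2^{-2^\ell}$ for large $\ell$. ∎

## D Proof of Theorem 4.1

Step 1 proves (a). Step 2 proves (b) for $\gamma\le1/2$, and Step 3 extends it to larger $\gamma$.

**Step 1.** Let $R_0^{(\pi)}$ and $\Delta_0^{(\pi)}$ be the expected reward and gap at time $0$. They are linear in $\pi$ and do not involve $P$. Time $0$ has weight $1-\gamma$, and all per-step rewards and gaps lie in $[-1,1]$. Hence

$$|R^{(\pi)}-R_0^{(\pi)}|\le2\gamma,\qquad|\Delta^{(\pi)}-\Delta_0^{(\pi)}|\le2\gamma.$$

Maximize $R_0^{(\pi)}$ subject to $|\Delta_0^{(\pi)}|\le\epsilon+2\gamma$. An optimal policy for (1) is feasible for this LP, so the LP returns a $4\gamma$-solution.

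**Step 2.** Maximum cut is APX-complete on graphs of maximum degree three (Alimonti and Kann, 1997). Thus there is $c_0\in(0,1)$ such that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds a cut of size at least $(1-c_0)\omega$ in such a graph, where $\omega$ is the maximum cut size.

Take such a graph with $n$ vertices, none isolated, so that $\omega\ge n/4$. Let $\mathcal L$ be its Laplacian. The form $x^\top\mathcal Lx$ is convex and counts cut edges when $x\in\{0,1\}^n$. Rounding one coordinate at a time turns any $x\in[0,1]^n$ into a cut of size at least $x^\top\mathcal Lx$.

Let $N=3n$, with three blocks of size $n$ on which $d$ equals $0$, $1$, and $-1$, respectively. Let $B$ equal $(\gamma/36)\mathcal L$ in block $(1,2)$ and zero elsewhere. This pair is admissible, and $W=X+XBX$. For $x=(x^1,x^2,x^3)$, we get

$$g=\mathbf 1^\top(x^2-x^3),\qquad f=g+\frac{\gamma}{36}(x^1)^\top\mathcal Lx^2.$$

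Apply Lemma 3.4, and put $\kappa=\nu\gamma/36$. Setting all three blocks equal to the indicator of a maximum cut shows that $R^*\ge\kappa\omega$. Since $f-2g_+\le f-g$, any $\delta$-solution satisfies

$$(x^1)^\top\mathcal Lx^2\ge\omega-\frac{3\delta}{2\kappa}.$$

Because $\mathcal L$ is positive semidefinite, the left side is at most $\max_{i\in\{1,2\}}(x^i)^\top\mathcal Lx^i$. Rounding therefore gives a cut of size at least $\omega-3\delta/(2\kappa)$.

For $\gamma\le1/2$ and $\delta\le c_1(1-\epsilon)\gamma$, we have

$$\frac{3\delta}{2\kappa}\le1296\,c_1n\le5184\,c_1\omega.$$

So (b) holds in this range with the constant $c_1=c_0/5184$.

**Step 3.** For $\gamma>1/2$, start from the instance with discount factor $1/2$. Replace each transition matrix $P_a$ by $P'_a=(1-\tau)I+\tau P_a$, where $\tau=(1-\gamma)/\gamma$. For every race-blind $\pi$,

$$(1-\gamma)\big(I-\gamma P'^{(\pi)}\big)^{-1}=\tfrac12\big(I-\tfrac12P^{(\pi)}\big)^{-1}.$$

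All rewards and gaps are therefore unchanged, and hardness persists for $\delta\le c_1(1-\epsilon)/2$. Taking $c=c_1/2$ covers every $\gamma$. ∎
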